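\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}

\title{The Exact Spectrum of the Uniform Forest Kernel\\ and the Limits of Softmax Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagdoug, Dombry and Duchamps associate a reproducing kernel Hilbert space (RKHS) with every Random Forest, and describe infinitesimal gradient boosting as a gradient flow for a data-dependent metric on such a space. Their reference kernel, that of the uniform forest, was known in closed form only for one split in one dimension. We diagonalize it at every depth $d$ and in every dimension $p$. The eigenfunctions are products of Legendre polynomials, the eigenvalues are explicit rational numbers, and the kernel is built from powers of the logarithmic potential on the two-sphere. In dimension one, when thresholds are drawn among the data points, the $n\times n$ weight matrix has exactly the first $n$ population eigenvalues. This example shows how far the general theory can be sharpened. For softmax forests with a covariate density bounded above and below, the $i$-th eigenvalue has exact order $i^{-2}(\log i)^{d+\min(d,p)-2}$. The squared Hilbert--Schmidt norm of the uniform forest, which governs its effective sample size, has order $d^{-p/2}(16/9)^d$. Finally, on a step function, the data-dependent metric brings no first-order gain. In the one-dimensional sample model with noise level $\sigma$, optimally stopped boosting estimates a centered unit step with mean squared error asymptotic to $\sigma\sqrt{(\sqrt2-1)/n}$, for every fixed depth, number of candidate splits and temperature.
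\end{abstract}

\section{Introduction}

Random Forests \citep{Br01} and Gradient Boosting \citep{Fr01} both predict by combining randomized regression trees. Once its trees are grown, a forest acts on the responses as a smoothing operator, and boosting applies such operators repeatedly to the residuals. Many quantitative questions about the two methods are therefore questions about a spectrum.

\citet{DDD} recently placed these operators in an RKHS framework. They prove summability properties of the eigenvalues, show that refining the partitions enlarges the RKHS, and bound the effective sample size between $1$ and $n$. They also identify infinitesimal gradient boosting \citep{DD24,DD24a} as a gradient flow whose metric varies with the residuals, and they propose this data dependence as an explanation for the performance of tree ensembles. These results are qualitative. We determine how far they can be made quantitative by solving their reference model exactly.

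\subsection{The uniform forest and its kernel}

Let $\P$ be the law of the covariates on $[0,1]^p$, and let $\Pi$ be a random partition into hyperrectangles. The forest kernel and its operator on $L^2(\P)$ are
\begin{equation}\label{eq:kernel}
k(z,z')=\E\Big[\sum_{A\in\Pi}\frac{\1_A(z)\1_A(z')}{\P(A)}\Big],
\qquad KF(z)=\int k(z,x)F(x)\,\P(\rmd x),
\end{equation}
where cells of mass zero are omitted. Thus $K$ is the mean of the orthogonal projections onto the functions that are constant on the cells of $\Pi$. For an empirical measure, $K$ is the weight matrix $W$.

In the \emph{uniform forest}, splitting variables and thresholds are drawn uniformly. Its RKHS underlies the Hilbert manifold on which boosting evolves. For $p=d=1$ and uniform $\P$, \citet[Example~1]{DDD} find
\begin{equation}\label{eq:depth-one}
k(z,z')=-\log(z\vee z')-\log(1-z\wedge z').
\end{equation}
Our starting point is that further splits change the eigenvalues of this kernel but not its eigenfunctions.

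\subsection{Contributions}

\begin{itemize}[label=--]
\item \textbf{Exact spectrum and closed form.} We diagonalize the uniform forest for all $d$ and $p$, on continuous and on finite product designs (Theorem~\ref{thm:spectrum}). We extend \eqref{eq:depth-one} to all depths through a convolution on the sphere (Theorem~\ref{thm:sphere}).

\item \textbf{The RKHS and its eigenvalue decay.} We identify the space in which boosting takes place, and give matching upper and lower bounds on the eigenvalues (Theorem~\ref{thm:rkhs}). This result covers softmax splits and dependent covariates.

\item \textbf{Effective sample size.} We compute the gain due to averaging, with its leading constant (Theorem~\ref{thm:neff}). The gain is exponential in the depth, and exponentially many trees are needed to realize it.

\item \textbf{Sharp lower bounds for boosting.} For a step function, we find the exact asymptotic error of the population flow (Theorem~\ref{thm:population}) and of the optimally stopped finite-sample flow (Theorem~\ref{thm:sample}). Neither depends on the parameters that make the metric data-dependent.
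\end{itemize}

\subsection{Related works}

Purely random forests were studied by \citet{BDL}, \citet{Ge12} and \citet{AG14}. The last paper obtains the bias of the uniform forest from moments of the cell endpoints, and bounds its variance by that of one tree. \citet{Sc16} computes the unweighted kernel of this forest when one argument is the origin, and then works with a translation-invariant substitute. \citet{Kl21} gives a sharp analysis for midpoint splits. More recently, \citet{VW26} derive rates for tree ensembles under an assumed spectral decay, \citet{MH26} obtain the eigenvalue decay of the limiting BART kernel by comparison with a Laplace kernel, and \citet{DD26} prove a central limit theorem for the boosting flow. To our knowledge, the kernel \eqref{eq:kernel} of the uniform forest has not been diagonalized beyond depth one.

At depth one the spectrum is classical in another form. The eigenvalues $1/(l(l+1))$ are those of the statistic of \citet{AD52}, whose Legendre components are due to \citet{DK72}; see \citet{Hi86} for the discrete case. The argument that a self-adjoint operator preserving degrees has polynomial eigenfunctions is standard \citep{DKS}, and the link between Legendre multipliers and the sphere goes back to \citet{Bo54}.

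For linear base learners, the spectral analysis of boosting is due to \citet{BY03}, and the slow rate of linear smoothers on functions with jumps is well known \citep{DJ98}. Softmax boosting is not linear. The idea that its kernel approaches a non-adaptive one as the residuals shrink appears, for a fixed sample, in \citet{UBP}. One step of our proof adapts the argument of \citet{Jo87} for projection pursuit.

\subsection{Outline}

Section~\ref{sec:spectrum} states the results on the kernel, and Section~\ref{sec:boosting} those on boosting. Section~\ref{sec:discussion} gives illustrations and discusses the scope of the results. The proofs are in Sections~\ref{sec:proofs1} and~\ref{sec:proofs2}.

\subsection{Notation}

We write $(s)_l=s(s+1)\cdots(s+l-1)$ and $L_l(x)=P_l(1-2x)$, where $P_l$ is the Legendre polynomial with $P_l(1)=1$. The functions $\sqrt{2l+1}\,L_l$ are orthonormal on $[0,1]$. The norm and inner product of $L^2(\P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\preceq$ is the order of quadratic forms. The relation $\asymp$ means equality up to positive constant factors. As in \citet{DDD}, $\nu=\E\sum_{A\in\Pi}\delta_A$ is the intensity measure of the cells, so that
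\begin{equation}\label{eq:form}
\langle KF,F\rangle=\int\frac{\langle F,\1_A\rangle^2}{\P(A)}\,\nu(\rmd A).
\end{equation}

\section{The spectrum of the uniform forest}\label{sec:spectrum}

\subsection{Model and exact diagonalization}

\begin{definition}\label{def:model}
A \emph{regular design} is a product $\P=\P_1\otimes\cdots\otimes\P_p$. Each $\P_j$ is either Lebesgue measure on $[0,1]$, in which case we put $n_j=\infty$, or the uniform law on the $n_j$ points $(i-\frac12)/n_j$.

A \emph{uniform split} of a node draws a coordinate $j$ uniformly, and a threshold $u$ from $\P_j$ conditioned on the $j$-th side of the node. It divides the node into $\{x_j<u\}$ and $\{x_j\ge u\}$, and discards a child of mass zero. The \emph{uniform forest of depth $d\ge1$} applies independent uniform splits to all nodes for $d$ generations.
\end{definition}

When $\P$ is Lebesgue measure, this is the totally random forest of \citet{DDD}. The rule involves only ranks. Hence, after a change of variables, the definition also covers any product of atomless laws and, for $p=1$, the empirical measure of any sample without ties.

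Define rational numbers $\lambda(l,m)$, for $l,m\ge0$, by
\begin{equation}\label{eq:gf}
\sum_{m\ge0}\lambda(l,m)\,s^m=\frac{(s)_l}{(1-s)_{l+1}},\qquad |s|<1.
\end{equation}
For instance, $\lambda(0,m)=1$ and $\lambda(1,m)=1-2^{-m}$. For $l\ge1$, with $H_l$ the harmonic numbers,
\[
\lambda(l,0)=0,\qquad\lambda(l,1)=\frac1{l(l+1)},\qquad\lambda(l,2)=\frac{H_{l-1}+H_{l+1}}{l(l+1)}.
\]
For a multi-index $\ell$ with $0\le\ell_j<n_j$, let $\phi_\ell$ be the tensor product of the orthonormal polynomials of degrees $\ell_j$ for the measures $\P_j$. These are Legendre polynomials or discrete Chebyshev polynomials. Throughout, $(M_1,\dots,M_p)$ is multinomial with $d$ trials and equal probabilities.

\begin{theorem}\label{thm:spectrum}
For the uniform forest of depth $d$ on a regular design,
\[
K\phi_\ell=\lambda_\ell\,\phi_\ell,\qquad\lambda_\ell=\E\prod_{j=1}^p\lambda(\ell_j,M_j).
\]
In particular, for $p=1$ and $n$ distinct points, the weight matrix has eigenvalues $\lambda(0,d),\dots,\lambda(n-1,d)$.
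\end{theorem}

The eigenfunctions do not depend on the depth, and the eigenvalues do not depend on the design. In dimension one, adding an observation appends one eigenvalue and leaves the others unchanged.

\begin{theorem}\label{thm:sphere}
If $\P$ is Lebesgue measure, the kernel of the uniform forest equals $\E\prod_jk_{M_j}(z_j,z_j')$ almost everywhere, where
\begin{equation}\label{eq:sphere}
k_m(z,z')=\frac1{\pi\,m!}\int_0^\pi\Big(-\log\big|\sqrt{z(1-z')}-\rme^{\mathrm i\theta}\sqrt{z'(1-z)}\big|^2\Big)^m\rmd\theta.
\end{equation}
\end{theorem}

For $m=1$, Jensen's formula turns \eqref{eq:sphere} into \eqref{eq:depth-one}. In general, the formula describes the forest weights as follows. Take a point at height $z$ on a sphere of diameter one. Move in a uniform direction to a point at Euclidean distance $\sqrt{U_0\cdots U_m}$, where the $U_i$ are independent and uniform on $[0,1]$. The new height has density $k_m(z,\cdot)$.

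\subsection{The RKHS and the decay of the eigenvalues}

We identify elements of the RKHS $\mathcal H$ that agree almost everywhere, and use the quotient norm. Let $\hat F_\ell$ be the coefficients of $F$ in the orthonormal Legendre basis. Let $q(\ell)$ be the number of nonzero entries of $\ell$, and $[\ell]$ their product.

\begin{theorem}\label{thm:rkhs}
Assume that $\P$ has a density bounded above and away from zero. Assume that $\nu$ has a density bounded above and away from zero with respect to the intensity measure of the uniform forest of depth $d$ on Lebesgue measure.
\begin{enumerate}[i)]
\item The space $\mathcal H$ consists of the $F\in L^2$ such that $\hat F_\ell=0$ for $q(\ell)>d$ and the following series converges. Moreover,
\[
\|F\|_{\mathcal H}^2\asymp\sum_{q(\ell)\le d}\frac{[\ell]^2}{(1+\log[\ell])^{d-q(\ell)}}\,\hat F_\ell^2.
\]
\item The ordered eigenvalues of $K$ satisfy
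\[
\mu_i\asymp i^{-2}(\log i)^{d+\min(d,p)-2},\qquad i\ge2.
\]
\end{enumerate}
The constants depend only on $p$, $d$ and the bounds on the two densities.
\end{theorem}

By Lemma~\ref{lem:softmax} below, softmax forests satisfy the assumption on $\nu$. Part i) therefore identifies the space underlying the Hilbert manifold of \citet[Section~3.3]{DDD}. Part ii) is the sharp form of their summability statement for these forests.

Their inclusion between the spaces of successive depths is strict at every depth, although depth $p$ already gives density in $L^2$. Indeed, a function of $x_1$ with squared coefficients $l^{-3}(1+\log l)^{d-2}$ belongs to the space of depth $d+1$ and not to that of depth $d$. However, beyond depth $p$, each level gains only one logarithm in the eigenvalues.

\subsection{Effective sample size}

\citet[Section~2.6]{DDD} define $N_{\rm eff}=n/\mathrm{Tr}(W^*W)$, and take $\|K\|_{HS}^2$ as the population version of the denominator. For a single tree on Lebesgue measure, this quantity equals $2^d$.

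\begin{theorem}\label{thm:neff}
Consider the uniform forest of depth $d$.
\begin{enumerate}[i)]
\item If $\P$ is Lebesgue measure, $p$ is fixed and $d\to\infty$, then
\[
\|K\|_{HS}^2\sim\sqrt2\,\Big(\frac{\gamma^2p}{2\pi d}\Big)^{p/2}\Big(\frac{16}9\Big)^d,
\qquad\gamma=\frac{\Gamma(1/4)^2}{3\,\Gamma(3/4)^2}.
\]
\item For $p=1$ and $n$ distinct points, $N_{\rm eff}=n/\sum_{l<n}\lambda(l,d)^2$. If $(d-2\log n)/\sqrt{2\log n}\to x\in\mathbb R$ as $n\to\infty$, then $N_{\rm eff}\to\Phi(x)^{-2}$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

Averaging thus gains a factor of order $d^{p/2}(9/8)^d$ over one tree. The same quantity bounds the required number of trees from below. If $\bar K$ is the mean of $R$ independent tree projections, then
\[
\E\|\bar K\|_{HS}^2=2^d/R+(1-1/R)\|K\|_{HS}^2.
\]
This has the order of $\|K\|_{HS}^2$ if and only if $R$ is at least of order $d^{p/2}(9/8)^d$.

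\section{Lower bounds for infinitesimal gradient boosting}\label{sec:boosting}

\subsection{The softmax flow}

We use the squared loss. Given a residual $r$, the score of a split $A=A_0\cup A_1$ is
\[
\Delta=\frac{\langle r,\1_{A_0}\rangle^2}{\P(A_0)}+\frac{\langle r,\1_{A_1}\rangle^2}{\P(A_1)}\in[0,\|r\|^2],
\]
with $0/0=0$. At each node, a softmax tree draws $\kappa\ge1$ independent uniform splits, and selects one with probability proportional to $\rme^{\beta\Delta}$, where $0\le\beta<\infty$. (For the general densities of Theorem~\ref{thm:rkhs}, thresholds are drawn from Lebesgue measure.) The following comparison is a quantitative form of one in \citet[Section~3.3]{DDD}.

\begin{lemma}\label{lem:softmax}
If all scores lie in $[0,s]$, the intensity measure of the softmax forest has a density between $\rme^{-\beta ds}$ and $\rme^{\beta ds}$ with respect to that of the uniform forest.
\end{lemma}

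Infinitesimal gradient boosting starts from the mean response and solves
\begin{equation}\label{eq:flow}
\frac{\rmd F_t}{\rmd t}=K_tr_t,
\end{equation}
where $K_t$ is the operator of the softmax forest grown on $r_t$. At the population level, $r_t=F^*-F_t$ with $F^*$ the regression function, and a global solution exists by \citet[Section~3.4]{DDD}. For a finite sample, $r_t=Y-F_t$. The vector field is then smooth and $\|r_t\|$ is nonincreasing, so the solution is again global.

\subsection{Sharp error for a step function}

We test the flow on the simplest nonconstant tree.

\begin{theorem}\label{thm:population}
Let $\P$ be Lebesgue measure on $[0,1]^p$, and $F^*(x)=\1_{\{x_1\le a\}}$ with $0<a<1$. For all $d\ge1$, $\kappa\ge1$ and $0\le\beta<\infty$, the population flow satisfies
\[
\|F_t-F^*\|^2\sim\bigg(\frac{a(1-a)\,p^d\,(d-1)!}{8\pi\,t\,(\log t)^{d-1}}\bigg)^{1/2},\qquad t\to\infty.
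\]
\end{theorem}

So the gradient flow of this convex risk does not reach the rate $1/t$, even when the target is one of its base learners. By contrast, a tree that takes the best of all splits fits this residual exactly, and the corresponding flow has error $a(1-a)\rme^{-2t}$.

The next result shows that the loss is statistical as well as computational.

\begin{theorem}\label{thm:sample}
Let $p=1$, let $n$ be even, and put $x_i=(i-\frac12)/n$. Let $Y_i=F^*(x_i)+\sigma\varepsilon_i$, where $F^*=\1_{[0,1/2]}$, $\sigma>0$, and the $\varepsilon_i$ are independent standard normal variables. Fix any $d\ge1$, $\kappa\ge1$ and $0\le\beta<\infty$, with candidate splits drawn as in Definition~\ref{def:model}. Then, in probability,
\[
\sqrt n\;\inf_{t\ge0}\;\frac1n\sum_{i=1}^n\big(F_t(x_i)-F^*(x_i)\big)^2\longrightarrow\sigma\sqrt{\sqrt2-1}.
\]
\end{theorem}

The infimum covers every stopping rule, including rules that know $F^*$. The limit is the same as for stumps drawn without looking at the responses. A single least-squares stump locates the jump within $O_P(1)$ design points \citep{Hi70}, and so has error $O_P(1/n)$.

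\section{Illustration and discussion}\label{sec:discussion}

\paragraph{A sample of three points.} At depth two, the trivial partition has probability $1/9$, each partition into two intervals has probability $5/18$, and the partition into singletons has probability $1/3$. Averaging the four projections gives eigenvalues $1$, $3/4$ and $17/36$ on the vectors $(1,1,1)$, $(-1,0,1)$ and $(1,-2,1)$. These are $\lambda(0,2)$, $\lambda(1,2)$ and $\lambda(2,2)$.

\paragraph{Kernel PCA and variable importance.} For a regular design, the nonconstant $\phi_\ell$ with $\lambda_\ell>0$ are kernel principal components of the uniform forest. Each centered covariate is an eigenfunction, so its geometric variable importance in the sense of \citet{DDD} equals $\big(1-(1-\frac1{2p})^d\big)^2$. This is an exact baseline for a forest that ignores the response. It tends to $1$ with the depth.

\paragraph{Scope.} The exact formulas require a product design. Theorem~\ref{thm:rkhs} extends only the orders of magnitude to other designs. Theorem~\ref{thm:population} concerns precisely the flow of \citet{DDD}. In Theorem~\ref{thm:sample}, thresholds are proposed at data points; this agrees with their continuous proposals for $d=1$, and is the rank-based version for $d\ge2$. We make no claim for $\beta=\infty$, or for parameters that grow with $n$. Theorem~\ref{thm:sample} shows that, in its setting, a faster rate at a jump can come only from such regimes.

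\section{Proofs related to Section~\ref{sec:spectrum}}\label{sec:proofs1}

We use the classical consequence of Rodrigues' formula
\begin{equation}\label{eq:mellin}
\mathcal M_i(s):=\int_0^1x^sL_i(x)\,\rmd x=\frac{(-s)_i}{(s+1)_{i+1}},\qquad s>-1.
\end{equation}
Let $I=[a,b]$ carry normalized Lebesgue measure (mesh $h=0$), or the uniform law on the midpoints of a subdivision of mesh $h>0$. For a bounded sequence $t=(t_l)$, let $T^I(t)$ be the operator on $L^2(I)$ that multiplies the orthogonal polynomial of degree $l$ by $t_l$. The key fact is that this family of operators is stable under a uniform split.

\begin{lemma}\label{lem:step}
If a uniform split divides $I$ into $I_0$ and $I_1$, then $\E[T^{I_0}(t)\oplus T^{I_1}(t)]=T^I(t')$, where $t_0'=t_0$ and
\begin{equation}\label{eq:recursion}
t_l'=\frac{t_l}{l+1}+\frac1{l(l+1)}\sum_{i<l}(2i+1)\,t_i,\qquad l\ge1.
\end{equation}
\end{lemma}

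\begin{proof}
We may take $I=[0,1]$. Denote the expectation by $S$. It is self-adjoint, and it multiplies constants by $t_0$.

\smallskip\noindent\textbf{Step 1: $S$ preserves degrees.}
The monic orthogonal polynomials of $[a,b]$ with mesh $h$ satisfy \citep[Sections~9.5 and~9.8]{KLS}
\[
Q_{i+1}(z)=\Big(z-\frac{a+b}2\Big)Q_i(z)-\frac{i^2\big((b-a)^2-i^2h^2\big)}{4(4i^2-1)}\,Q_{i-1}(z).
\]
We use this recurrence to define $Q_i$ for all $i$. If the interval has $n$ points, then $Q_n$ vanishes on them and the last coefficient is zero at $i=n$. Hence every $Q_i$ with $i\ge n$ vanishes on them.

Each $Q_i$ is monic in $z$, homogeneous of degree $i$ in $(a,b,z,h)$, and symmetric in $(a,b)$. Expand $z^l=\sum_{i\le l}c_{li}(a,b,h)Q_i(z)$, and put
\[
G_l(a,b,z;h)=\sum_{i\le l}t_i\,c_{li}(a,b,h)\,Q_i(z).
\]
This polynomial is homogeneous of degree $l$ and symmetric in $(a,b)$, and its coefficient of $z^l$ is $t_l$. It represents the image of $z^l$ under $T^{[a,b]}(t)$.

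The law $\omega$ of the cut is Lebesgue measure if $h=0$, and is uniform on $\{0,h,\dots,1-h\}$ otherwise. By symmetry in $(a,b)$,
\begin{align*}
Sz^l&=\int_{u>z}G_l(0,u,z;h)\,\omega(\rmd u)+\int_{u<z}G_l(u,1,z;h)\,\omega(\rmd u)\\
&=\int G_l(0,u,z;h)\,\omega(\rmd u)+\int_{u<z}\big[G_l(u,1,z;h)-G_l(u,0,z;h)\big]\,\omega(\rmd u).
\end{align*}
The bracket has degree at most $l-1$ in $(u,z)$, and its part of degree $l-1$ is $\partial_bG_l(u,0,z;0)$. On the design points, $\int_{u<z}u^i\,\omega(\rmd u)$ is a polynomial in $z$ with leading term $z^{i+1}/(i+1)$. Therefore $Sz^l$ is a polynomial of degree at most $l$, and its coefficient of $z^l$ is
\begin{equation}\label{eq:leading}
t_l'=t_l+\int_0^1\partial_bG_l(u,0,1;0)\,\rmd u.
\end{equation}
Since $S$ is self-adjoint and preserves degrees, $S=T^I(t')$. The number $t_l'$ does not depend on $h$, so we now set $h=0$.

\smallskip\noindent\textbf{Step 2: the leading coefficient.}
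Translation invariance gives $(\partial_a+\partial_b+\partial_z)G_l=lG_{l-1}$. Homogeneity gives $(a\partial_a+b\partial_b+z\partial_z)G_l=lG_l$. With $g_l(u)=G_l(u,0,1)$, these identities yield
\[
\partial_bG_l(u,0,1)=lg_{l-1}(u)-lg_l(u)-(1-u)g_l'(u).
\]
Put $J_l=\int_0^1g_l$. Since $g_l(0)=t_l$, integration by parts in \eqref{eq:leading} gives
\begin{equation}\label{eq:J}
t_l'=2t_l+lJ_{l-1}-(l+1)J_l.
\end{equation}
By symmetry and homogeneity,
\[
g_l(u)=u^lG_l(0,1,1/u)=\sum_{i\le l}t_i\,(2i+1)\,\mathcal M_i(l)\,u^lL_i(1/u).
\]
If $L_i(x)=\sum_j\alpha_jx^j$, then $\mathcal M_i(s)=\sum_j\alpha_j/(s+j+1)$ as rational functions. Hence, for $i\le l$,
\[
\int_0^1u^lL_i(1/u)\,\rmd u=\sum_j\frac{\alpha_j}{l-j+1}=-\mathcal M_i(-l-2)=\frac{(l+2)_i}{(l+1)(-l)_i}=\frac1{(l+1)^2\mathcal M_i(l)}.
\]
Thus $J_l=(l+1)^{-2}\sum_{i\le l}(2i+1)t_i$. Substituting in \eqref{eq:J} gives \eqref{eq:recursion}.
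\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
First let $p=1$. The operator of depth zero is $T^I(t^{(0)})$ with $t^{(0)}=(1,0,0,\dots)$. Condition on the root split and apply Lemma~\ref{lem:step}. By induction, the operator of depth $m$ is $T^I(t^{(m)})$, where $t^{(m+1)}=(t^{(m)})'$.

Put $\Lambda_l=\sum_mt_l^{(m)}s^m$. Then $\Lambda_0=1/(1-s)$, and \eqref{eq:recursion} reads
\[
l(l+1-s)\Lambda_l=s\sum_{i<l}(2i+1)\Lambda_i.
\]
Subtracting the same identity for $l-1$ gives $(l+1-s)\Lambda_l=(l-1+s)\Lambda_{l-1}$. Hence $\Lambda_l$ is the series \eqref{eq:gf}, and $t_l^{(m)}=\lambda(l,m)$.

For general $p$, fix $z$ and follow the nodes that contain it. The $d$ coordinates chosen along this path are independent and uniform, so their counts have the law of $(M_j)$. Given these coordinates, the sides of the cell of $z$ are independent cells of one-dimensional trees of depths $M_j$. The law $\P$ conditioned on a cell is the product of the conditional laws on its sides. Therefore
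\begin{equation}\label{eq:tensor}
K=\E\bigotimes_{j=1}^pT^{[0,1]}\big(\lambda(\cdot,M_j)\big),
\end{equation}
where the $j$-th factor acts on $L^2(\P_j)$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Put $\psi_m(v)=(-\log v)^m/m!$, which is the density of $U_0\cdots U_m$. By \eqref{eq:mellin}, the series \eqref{eq:gf} equals $\int_0^1v^{-s}L_l(v)\,\rmd v$. Comparing coefficients gives
\[
\lambda(l,m)=\int_0^1\psi_m(v)L_l(v)\,\rmd v.
\]
Equip the sphere of diameter one with its uniform probability measure. The Funk--Hecke formula \citep[Chapter~9]{AAR} states that, for integrable $\psi$, the kernel $\psi(|y-y'|^2)$ multiplies spherical harmonics of degree $l$ by $\int_0^1\psi L_l$. The height $z$ is uniform on $[0,1]$, and $L_l(z)$ is a harmonic of degree $l$. On functions of the height, the kernel $\psi_m(|y-y'|^2)$ therefore acts as $T^{[0,1]}(\lambda(\cdot,m))$.

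Two points with heights $z,z'$ and longitudes differing by $\theta$ are at squared distance
\[
z(1-z')+z'(1-z)-2\sqrt{z(1-z)z'(1-z')}\cos\theta.
\]
Averaging over $\theta$ gives \eqref{eq:sphere}, and \eqref{eq:tensor} gives the general case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rkhs}]
The measure $\nu(\rmd A)/\P(A)$ is within constant factors of its counterpart for the uniform forest on Lebesgue measure. Each of the two kernels is thus dominated by a multiple of the other in the positive definite order. By \citet{Ar50}, their RKHSs coincide and have equivalent norms. The two $L^2$ norms are also equivalent. Since the $\mu_i$ are the squared singular values of the embedding $\mathcal H\to L^2(\P)$, the min--max principle reduces both claims to the uniform forest.

For $l\ge1$, rewrite \eqref{eq:gf} as
\[
\sum_m\lambda(l,m)s^m=\frac s{l(l+1)}\prod_{i=1}^{l-1}\Big(1+\frac si\Big)\prod_{i=1}^{l+1}\Big(1-\frac si\Big)^{-1}.
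\]
The product has positive coefficients. Its logarithm is $(H_{l-1}+H_{l+1})s$ plus higher powers of $s$ whose coefficients are bounded in $l$. For fixed $m\ge1$, it follows that $\lambda(l,m)>0$ and
\begin{equation}\label{eq:asymptotic}
\lambda(l,m)\sim\frac{(2\log l)^{m-1}}{(m-1)!\;l^2},\qquad l\to\infty.
\end{equation}
A term of $\lambda_\ell$ is nonzero exactly when $M_j\ge1$ on the support of $\ell$. So $\lambda_\ell=0$ if $q(\ell)>d$. Otherwise, the remaining $d-q(\ell)$ cuts contribute most when they fall on a largest entry of $\ell$, and
\[
\lambda_\ell\asymp[\ell]^{-2}(1+\log[\ell])^{d-q(\ell)}.
\]
Since $\mathcal H$ is the range of $K^{1/2}$, with squared norm $\sum\hat F_\ell^2/\lambda_\ell$, this proves i).

For $1\le q\le\min(d,p)$, the number of $\ell$ with $q(\ell)=q$ and $[\ell]\le x$ has order $x(\log x)^{q-1}$. For small $\varepsilon$, the condition $\lambda_\ell\ge\varepsilon$ amounts, up to constants, to $[\ell]\le\varepsilon^{-1/2}(\log1/\varepsilon)^{(d-q)/2}$. The number of such $\ell$ therefore has order $\varepsilon^{-1/2}(\log1/\varepsilon)^{(d+q-2)/2}$. The value $q=\min(d,p)$ dominates, and inverting the counting function proves ii).
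\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neff}]
\emph{Proof of i).} Put $\tau(m,m')=\sum_l\lambda(l,m)\lambda(l,m')$. If $M'$ is an independent copy of $M$, then $\|K\|_{HS}^2=\E\prod_j\tau(M_j,M_j')$. Dixon's summation formula \citep[Chapter~3]{AAR} gives, for small $s,s'$,
\[
\sum_{l\ge0}\frac{(s)_l(s')_l}{(2-s)_l(2-s')_l}
=\frac{\Gamma(\frac32)\,\Gamma(2-s)\,\Gamma(2-s')\,\Gamma(\frac32-s-s')}{\Gamma(\frac32-s)\,\Gamma(\frac32-s')\,\Gamma(2-s-s')}.
\]
By \eqref{eq:gf}, the generating function of $\tau$ is thus $\Psi(s,s')/(1-\frac23(s+s'))$, where
\[
\Psi(s,s')=\frac{\sqrt\pi\,\Gamma(1-s)\,\Gamma(1-s')\,\Gamma(\frac52-s-s')}{3\,\Gamma(\frac32-s)\,\Gamma(\frac32-s')\,\Gamma(2-s-s')}.
\]
The function $\Psi$ is analytic for $|s|,|s'|<1$, and $\Psi(\frac34,\frac34)=\gamma$.

Write $S=m+m'$. The array $(3/4)^S\tau(m,m')$ is then the convolution of $2^{-S}\binom Sm$ with an exponentially decaying array of sum $\gamma$. Hence it is $O((1+S)^{-1/2})$. By the de Moivre--Laplace theorem and dominated convergence,
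\[
\sqrt S\,(3/4)^S\,\tau(m,m')\to\gamma\sqrt{2/\pi}\;\rme^{-x^2/2}
\qquad\text{when }S\to\infty\text{ and }\frac{m-m'}{\sqrt S}\to x.
\]
Now let $S_j=M_j+M_j'$. We have $\sum_jS_j=2d$ and $S_j/d\to2/p$. The variable $\sum_j(M_j-M_j')^2/S_j$ converges in law to $\chi^2_{p-1}$. The event $\{\min_jS_j<d/p\}$ has exponentially small probability and contributes negligibly. Outside it, bounded convergence gives
\[
d^{p/2}(9/16)^d\|K\|_{HS}^2\to\big(\gamma\sqrt{p/\pi}\big)^p\,\E\,\rme^{-\chi_{p-1}^2/2}=\big(\gamma\sqrt{p/\pi}\big)^p\,2^{-(p-1)/2}.
\]

\emph{Proof of ii).} The formula for $N_{\rm eff}$ follows from Theorem~\ref{thm:spectrum}. Multiplying \eqref{eq:gf} by $1-s$ shows that
\begin{equation}\label{eq:sum}
\lambda(l,d)=\mathbb P(Z_1+\dots+Z_l\le d),
\end{equation}
where the $Z_i$ are independent with generating functions $(i-1+s)/(i+1-s)$. The variable $Z_i$ has mean $2/i$, variance $2/i$, and third moment $O(1/i)$. By Lyapunov's theorem and monotonicity in $l$, we get $\lambda(l,d)\to\Phi(x)$ uniformly for $\varepsilon n\le l<n$. The other indices contribute at most $\varepsilon n+1$ to the sum, and $\varepsilon$ is arbitrary.
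\end{proof}

\section{Proofs related to Section~\ref{sec:boosting}}\label{sec:proofs2}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
Given a node, the density of the selected split with respect to a uniform split is the mean of $\kappa\rme^{\beta\Delta_1}/\sum_{i\le\kappa}\rme^{\beta\Delta_i}$ over the other $\kappa-1$ candidates. It lies between $\rme^{-\beta s}$ and $\rme^{\beta s}$. Each leaf is determined by the splits of its $d$ ancestors. Multiplying along the path and summing over the leaves gives the result.
\end{proof}

We treat the population case (Theorem~\ref{thm:population}) and the sample case (Theorem~\ref{thm:sample}) together. From now on, $K$ is the operator of the uniform forest and $|g|=\|K^{1/2}g\|$. The constants $c,C>0$ do not depend on $n$ or on time.

Let $f$ be $F^*$ minus its mean. Let $\xi$ be the noise vector minus its mean, with $\xi=0$ in the population case. Then $r_0=f+\xi$ and $\dot r_t=-K_tr_t$. Put
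\[
e_t=r_t-\xi,\qquad r_t^0=\rme^{-tK}r_0,\qquad e_t^0=r_t^0-\xi,\qquad D_t=r_t-r_t^0=e_t-e_t^0.
\]
The residual keeps mean zero. So $\|F_t-F^*\|^2$ equals $\|e_t\|^2$ plus the squared mean of the noise, which is $O_P(1/n)$.

For $l\ge1$, let $c_l$ and $\xi_l$ be the coefficients of $f$ and $\xi$ on $\phi_{(l,0,\dots,0)}$, and let $\lambda_l$ be the corresponding eigenvalue. All other coefficients of $f$ vanish. In the sample case, $a=1/2$ and the $\xi_l$, $1\le l<n$, are independent $\mathcal N(0,\sigma^2/n)$ variables. By \eqref{eq:sum}, $\lambda_l$ is nonincreasing. By \eqref{eq:asymptotic}, if we put
\[
N=N(t)=\bigg(\frac{2t(\log t)^{d-1}}{p^d(d-1)!}\bigg)^{1/2},
\]
then
\begin{equation}\label{eq:scaling}
\lambda_l\asymp l^{-2}(1+\log l)^{d-1},\qquad 2t\lambda_l\to x^{-2}\quad\text{when }t\to\infty\text{ and }l/N\to x>0.
\end{equation}
Finally, let $T_n=n^{1.8}$ and $\vartheta=n^{-0.49}$ in the sample case, and $T_n=\infty$ and $\vartheta=0$ in the population case.

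\begin{lemma}\label{lem:linear}
Put $B(t)=\|\rme^{-tK}f\|^2$ and $V(t)=\|(I-\rme^{-tK})\xi\|^2$.
\begin{enumerate}[i)]
\item We have $B(t)\le Ct^{-1/2}$ for $t\ge1$, and $B(t)\sim\sqrt{a(1-a)}/(2\sqrt\pi N)$. The equivalence holds as $t\to\infty$ in the population case, and uniformly on $[\log n,T_n]$ in the sample case.
\item In the sample case, uniformly on $[\log n,T_n]$,
\[
V(t)=(1+o_P(1))\sqrt\pi(\sqrt2-1)\frac{\sigma^2N}n,\qquad\|e_t^0\|^2=(1+o_P(1))\,\mathcal R(t),
\]
where $\mathcal R(t)=1/(4\sqrt\pi N)+\sqrt\pi(\sqrt2-1)\sigma^2N/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the coefficients of a step.} Let $\Theta(L)=\sum_{l>L}c_l^2$. We show that
\begin{equation}\label{eq:tail}
\Theta(L)\le C/L,\qquad L\,\Theta(L)\to\sqrt{a(1-a)}/\pi\quad\text{as }L\to\infty,
\end{equation}
where the limit is taken with $L=o(n)$ in the sample case.

In the population case, write $1-2a=\cos\theta$. Then
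\[
c_l^2=\frac{(P_{l-1}-P_{l+1})^2(\cos\theta)}{4(2l+1)}.
\]
Laplace's formula \citep[Theorem~8.21.2]{Sz75} reads
\[
P_l(\cos\theta)=\sqrt{\frac2{\pi l\sin\theta}}\,\cos\big((l+\tfrac12)\theta-\tfrac\pi4\big)+O(l^{-3/2}).
\]
It gives $c_l^2=\frac{\sin\theta}{2\pi l^2}\big(1-\sin((2l+1)\theta)\big)+O(l^{-3})$. The oscillating part contributes $O(L^{-2})$ to $\Theta(L)$ by Abel summation. Since $\sin\theta=2\sqrt{a(1-a)}$, we obtain \eqref{eq:tail}.

In the sample case, put $h=1/n$. For $u$ a multiple of $h$, the number $\langle\phi_l,\1_{[0,u]}\rangle$ is a polynomial in $u$ of degree $l+1$ that vanishes at $0$ and $1$. Write it as $u(1-u)q_{l-1}(u)/\sqrt{l(l+1)}$. Theorem~\ref{thm:spectrum} at depth one, together with \eqref{eq:form}, says that the $q_i$ are orthonormal for the weights $hu(1-u)$. These weights have total mass $(1-h^2)/6$ and are symmetric about $1/2$. The $q_i$ are thus Hahn polynomials with parameters $(1,1)$, whose monic recurrence coefficients are \citep[Section~9.5]{KLS}
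\[
b_i=\frac{i(i+2)\big(1-(i+1)^2h^2\big)}{4(2i+1)(2i+3)}.
\]
Evaluating the recurrence at $1/2$ shows that $c_l=0$ for even $l$, and that for $l=2j+1$,
\[
c_l^2=\frac{3}{8\,l(l+1)(1-h^2)}\prod_{i=1}^j\frac{b_{2i-1}}{b_{2i}}.
\]
The same formula with $h=0$ gives the population coefficient at $a=1/2$. By telescoping, the ratio of the two lies between $1$ and $(1-l^2h^2)^{-1}$. Both sequences $(c_l^2)$ have sum $1/4$. For $L\le n/2$, their tails therefore differ by $O(L/n^2)$. With the monotonicity of $\Theta$, this proves \eqref{eq:tail}.

\smallskip\noindent\textbf{Step 2: the bias.} We have $B(t)=\sum_lc_l^2\rme^{-2t\lambda_l}$. Using $\lambda_l\ge c/l^2$ and \eqref{eq:tail} on dyadic blocks gives $B(t)\le Ct^{-1/2}$.

By \eqref{eq:tail}, the measure $N\sum_lc_l^2\delta_{l/N}$ gives $(x,\infty)$ a mass that tends to $\sqrt{a(1-a)}/(\pi x)$. The indices $l<t^{1/4}$ contribute at most $N\rme^{-c\sqrt t}$ to $NB(t)$. Among the others, those with $2^{-i-1}<l/N\le2^{-i}$ contribute at most $C2^i\exp(-c4^i)$, which is summable over $i\ge0$. Hence \eqref{eq:scaling} gives
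\[
NB(t)\to\frac{\sqrt{a(1-a)}}\pi\int_0^\infty x^{-2}\rme^{-1/x^2}\,\rmd x=\frac{\sqrt{a(1-a)}}{2\sqrt\pi}.
\]
In the sample case, this holds along any sequence $t\in[\log n,T_n]$, because then $N\to\infty$ and $N=o(n)$.

\smallskip\noindent\textbf{Step 3: the noise.} The weights $w_l=(1-\rme^{-t\lambda_l})^2$ are nonincreasing in $l$. By \eqref{eq:scaling}, they are at most $C\min(1,(N/l)^3)$, and
\[
\frac1N\sum_lw_l\to\int_0^\infty\big(1-\rme^{-1/(2x^2)}\big)^2\rmd x=\sqrt\pi(\sqrt2-1).
\]
Fix $\varepsilon>0$. By the strong law of large numbers, $|\sum_{l\le L}(n\xi_l^2/\sigma^2-1)|\le\varepsilon L+O_P(1)$ simultaneously for all $L$. Abel summation gives $|nV(t)/\sigma^2-\sum w_l|\le\varepsilon\sum w_l+O_P(1)$ simultaneously for all $t$. This proves the claim on $V$.

Finally, $\|e_t^0\|^2=B(t)+V(t)-2\sum_lv_lc_l\xi_l$, where $v_l=\rme^{-t\lambda_l}(1-\rme^{-t\lambda_l})$. For fixed $L$, the first $L$ terms of the sum are $o_P(n^{-1/2})$ uniformly in $t\ge\log n$. The sequence $(v_l)$ is unimodal and bounded by $1/4$. By Abel summation, the remaining terms total at most $\max_{L'}|\sum_{L<l\le L'}c_l\xi_l|$ in absolute value. This maximum is $O_P((nL)^{-1/2})$ by Kolmogorov's inequality and \eqref{eq:tail}. So the sum is uniformly $o_P(n^{-1/2})$, whereas $\mathcal R(t)\ge cn^{-1/2}$.
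\end{proof}

The next lemma shows that the nonlinear flow stays close to the linear one, well beyond the optimal stopping time.

\begin{lemma}\label{lem:nonlinear}
We have $\|D_t\|\le C(t^{-1/2}+\vartheta^3t^{3/4})$ for all finite $t\in[2,T_n]$. In the sample case, this holds with probability tending to one.
\end{lemma}

\begin{proof}
\textbf{Step 1: preliminary bounds.} Let $\zeta$ be the maximum of $\langle\xi,\1_A\rangle^2/\P(A)$ over all cells, so that $\zeta=0$ in the population case. In the sample case there are at most $n^2$ cells. We take $n$ large and work on the event
\[
\|\xi\|\le2\sigma,\qquad\zeta+\max_l\xi_l^2\le C(\log n)/n,
\]
whose probability tends to one.

Since $\|r_t\|$ is nonincreasing, $\|r_t\|$ and $\|e_t\|$ are bounded. All scores at time $t$ are at most $4(\|e_t\|^2+\zeta)$. Lemma~\ref{lem:softmax} and \eqref{eq:form} give $cK\preceq K_t\preceq CK$ and $-\eta_tK\preceq K_t-K\preceq\eta_tK$, where $\eta_t=C(\|e_t\|^2+\zeta)$. By polarization,
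\begin{equation}\label{eq:perturb}
\big|\langle(K_t-K)g,g'\rangle\big|\le\eta_t\,|g|\,|g'|.
\end{equation}
Differentiating $\|r_t\|^2$ and $\|e_t\|^2$, and using $\langle K_t\xi,\xi\rangle\le2^d\zeta$, we get
\begin{equation}\label{eq:energy}
\int_0^\infty|r_t|^2\,\rmd t\le C,\qquad
\frac{\rmd}{\rmd t}\|e_t\|^2\le-\langle K_te_t,e_t\rangle+\langle K_t\xi,\xi\rangle\le-c|e_t|^2+C\zeta.
\end{equation}

Both $V(t)$ and $\int_0^t|\rme^{-sK}\xi|^2\rmd s$ are at most $\sum_l\min(1,t\lambda_l)\xi_l^2$. By \eqref{eq:scaling}, this sum is at most $\vartheta^2\sqrt t$ for $t\ge1$. Put $b(T)=T^{-1/4}+\vartheta T^{1/4}$. With Lemma~\ref{lem:linear} i), we obtain for $T\ge2$
\begin{equation}\label{eq:envelope}
\sup_{T/2\le t\le T}\|e_t^0\|^2+\int_{T/2}^T|r_t^0|^2\,\rmd t+\zeta\le C\,b(T)^2.
\end{equation}

\smallskip\noindent\textbf{Step 2: the error becomes small in bounded time.} Since $e_t=f-\int_0^tK_sr_s\,\rmd s$,
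\[
\|e_t\|^2=\langle e_t,\rme^{-tK}f\rangle+\langle(I-\rme^{-tK})e_t,f\rangle-\int_0^t\langle K_sr_s,e_t\rangle\,\rmd s
\le C\big(t^{-1/4}+\sqrt t\,|e_t|\big)
\]
for $t\ge1$. Here we used $(1-\rme^{-x})^2\le x$ for the second term, and \eqref{eq:energy} with the Cauchy--Schwarz inequality for the third.

If $\zeta T\le1$, then \eqref{eq:energy} gives $\int_0^T|e_t|^2\rmd t\le C$. So some $t\in[\sqrt T,T]$ satisfies $t|e_t|^2\le C/\log T$. Using \eqref{eq:energy} once more,
\[
\|e_T\|^2\le C\big(T^{-1/8}+(\log T)^{-1/2}+\zeta T\big).
\]
Thus, for every $\delta>0$, there is a constant $t_0\ge2$ such that $\|e_{t_0}\|^2\le\delta$ for all large $n$.

\smallskip\noindent\textbf{Step 3: a dyadic inequality.} Define
\[
X(T)^2=\sup_{T/2\le t\le T}\|D_t\|^2+\int_{T/2}^T|D_t|^2\,\rmd t,\qquad
w(T)^2=\int_{T/2}^T\eta_t^2|r_t|^2\,\rmd t.
\]
We have $\dot D_t=-KD_t-(K_t-K)r_t$ and $D_0=0$. For $\|g\|=1$, Duhamel's formula and \eqref{eq:perturb} give
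\[
\big|\langle D_t,g\rangle\big|\le\int_0^t\eta_s\,|r_s|\,|\rme^{-(t-s)K}g|\,\rmd s.
\]
The integral of $|\rme^{-(t-s)K}g|^2$ over $[2^{-j}t,2^{1-j}t]$ is at most $2^{-j}$. For $j=1$ this follows from $\int_0^\infty\lambda\rme^{-2\lambda s}\rmd s\le1/2$, and for $j\ge2$ from $\lambda\rme^{-\lambda t}\le1/t$. Hence $\|D_{T/2}\|\le\sum_{j\ge1}2^{-j/2}w(2^{-j}T)$.

Moreover, \eqref{eq:perturb} gives $\frac{\rmd}{\rmd t}\|D_t\|^2\le-|D_t|^2+\eta_t^2|r_t|^2$. Integrating from $T/2$, we conclude that
\begin{equation}\label{eq:dyadic}
X(T)\le2\sum_{j\ge0}2^{-j/2}\,w(2^{-j}T).
\end{equation}
By \eqref{eq:energy}, $w\le C$ everywhere. By \eqref{eq:envelope}, for $S\ge2$,
\begin{equation}\label{eq:cubic}
w(S)\le C\big(b(S)+X(S)\big)\sup_{[S/2,S]}\eta\le C\big(b(S)+X(S)\big)^3.
\end{equation}

\smallskip\noindent\textbf{Step 4: closing the estimate.} Take $\delta$ small and $t_0$ as in Step~2. Let $t_*$ be the supremum of the $t\le T_n$ such that $\|e_s\|^2\le2\delta$ on $[t_0,t]$. On $[t_0,t_*)$ we have $\eta\le C\delta$.

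For finite $T\in[2,t_*]$, put $\bar X(T)=\sup_{2\le S\le T}X(S)/b(S)$. In \eqref{eq:dyadic}, use $w\le C$ when $2^{-j}T<2t_0$, and the first inequality of \eqref{eq:cubic} otherwise. Since $\sum_j2^{-j/2}b(2^{-j}T)\le Cb(T)$,
\[
X(T)\le C\sqrt{t_0/T}+C\delta\big(1+\bar X(T)\big)b(T),
\]
with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta\le1/2$. Then $\bar X$ is bounded by a constant, that is, $X\le Cb$ up to time $t_*$. Inserting this in \eqref{eq:cubic} and \eqref{eq:dyadic} gives
\[
X(T)\le CT^{-1/2}+C\sum_{j\ge0:\,2^{-j}T\ge2}2^{-j/2}\,b(2^{-j}T)^3\le C\big(T^{-1/2}+\vartheta^3T^{3/4}\big).
\]

It remains to check that $t_*=T_n$. Up to time $t_*$ we have $\|e_t\|\le Cb(t)$, and in the sample case $\vartheta t^{1/4}\le n^{-0.04}$. So there is a constant $t_1\ge t_0$ such that $\|e_t\|^2\le\delta$ whenever $t_1\le t\le t_*$. On $[t_0,t_1]$, \eqref{eq:energy} gives $\|e_t\|^2\le\delta+C\zeta t_1<2\delta$. By continuity, $t_*=T_n$.
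\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:population}]
By Lemma~\ref{lem:nonlinear}, $\|F_t-F^*\|=B(t)^{1/2}+O(t^{-1/2})$. By Lemma~\ref{lem:linear} i), the first term has order $t^{-1/4}(\log t)^{-(d-1)/4}$, so it dominates. Substituting the value of $N(t)$ gives the stated constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We distinguish three ranges of time. The inequalities below hold with probability tending to one.

\emph{The range $\log n\le t\le T_n$.} Here $\mathcal R(t)\ge c\big(t^{-1/2}(\log t)^{-d}+\sqrt t/n\big)$. We also have $\vartheta^6t^{3/2}\le n^{-0.14}\sqrt t/n$. Lemma~\ref{lem:nonlinear} thus gives $\|D_t\|^2=o(\mathcal R(t))$ uniformly, and Lemma~\ref{lem:linear} gives $\|e_t\|^2=(1+o_P(1))\mathcal R(t)$ uniformly. By the inequality of arithmetic and geometric means,
\[
\min_t\mathcal R(t)=\sigma\sqrt{(\sqrt2-1)/n}.
\]
The minimum is attained when $N\asymp\sqrt n$, that is, when $t\asymp n/(\log n)^{d-1}$. This time lies in the range.

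\emph{The range $t\le\log n$.} By \eqref{eq:energy}, $\|e_t\|^2\ge\|e_{\log n}\|^2-C(\log n)^2/n$. By the previous case, this is at least $1/\log n$.

\emph{The range $t\ge T_n$.} Since $1-x^2\ge(1-x)^2$ on $[0,1]$,
\[
\|\xi\|^2-\|\rme^{-T_nK}\xi\|^2\ge V(T_n)\ge cn^{-0.1}.
\]
We also have $\|\xi\|\le2\sigma$, $B(T_n)^{1/2}\le Cn^{-0.45}$ and $\|D_{T_n}\|\le Cn^{-0.12}$. It follows that $\|r_{T_n}\|\le\|\xi\|-cn^{-0.1}$. As $\|r_t\|$ is nonincreasing,
\[
\|e_t\|\ge\|\xi\|-\|r_t\|\ge cn^{-0.1}\qquad\text{for all }t\ge T_n.
\]

In the last two ranges, $\sqrt n\,\|e_t\|^2$ tends to infinity uniformly. The infimum is therefore determined by the first range.
\end{proof}

\end{document}
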